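# A floor on softmax gates halves the log n overfitting of a single true expert

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of $p$ regression experts is fitted to data generated by one expert. The experts are Gaussian with unit variance, Poisson, or binomial with at least two trials. Their parameters are bounded, the softmax parameters are not, and the covariate has a density bounded above and below on a semialgebraic convex body. Every gate is kept above $\eta$ by mixing the softmax with uniform weights. For $\eta=\eta_n\ge0$ bounded away from $1/p$, we prove that the maximal log-likelihood ratio is
$$\kappa\log\min(n,\sqrt n/\eta)+o_P(\log n).$$
The constant $\kappa$ is rational, depends only on $p$ and the body, and is positive for $p\ge3$. A fixed floor therefore removes exactly half of the $\log n$ term, whatever its value. A floor below $n^{-1/2}$ removes none of it.

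**Keywords:** mixture of experts, likelihood ratio test, overfitting, minimal penalty.

## 1 Introduction

A mixture of experts (Jacobs et al. [11]) has conditional density
$$g(y|x)=\sum_{j=1}^p\pi_j(x)\,g_{\theta_j}(y|x).$$
When $p$ is too large, the parameter is not identifiable and the likelihood ratio test statistic (LRTS) may diverge. In ordinary mixtures, a standard remedy is to keep the weights away from zero (Chen, Chen and Kalbfleisch [3]). Olteanu and Rynkiewicz [15], building on Liu and Shao [13], propose the same remedy for gates. They present conditions for the LRTS to be tight, and recommend imposing $\pi_j(x)\ge\eta$ with $\eta=0.01$ or $0.001$. We determine what such a floor achieves by itself, without a bound on the steepness of the gates.

Fukumizu [9] proved a lower bound of order $\log n$ for perceptrons with two redundant units, using nearly orthogonal bumps. Constants given by counting shapes appear in the theory of scan statistics (Arias-Castro, Donoho and Huo [1]). Singular learning theory (Watanabe [17]) and the recent order selection result for experts of Mendes [14] assume compact parameter sets. As far as we know, the effect of a floor on the rate of divergence has not been determined.

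Section 2 defines the model and the constant $\kappa$, and explains the result for two experts. Section 3 treats any number of experts in any dimension. The main proofs are in the appendix.

## 2 The model and a simple example

Let $(X_k,Y_k)_{k\le n}$ be independent and identically distributed, with $X_k$ in a compact convex set $\Omega\subset\mathbb R^d$ with nonempty interior. Write $z=(1,x)$. The experts are
$$g_\theta(y|x)=q_{\theta\cdot z}(y),\qquad q_t(y)=e^{ty-b(t)},\qquad\theta\in\Theta\subset\mathbb R^{d+1},$$
with densities taken with respect to the base measure of the exponential family. For $p\ge2$, the gates are
$$\pi_j=\eta+(1-p\eta)s_j,\qquad s_j=\frac{e^{a_j}}{\sum_{i=1}^pe^{a_i}},\qquad a_j(x)=\nu_j\cdot z,\tag{1}$$
where $\nu\in\mathbb R^{p(d+1)}$ is unrestricted. The usual softmax model is the case $\eta=0$. If $g^0$ is the true conditional density, the LRTS is $2\lambda_n$, where
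$$\lambda_n=\sup_\phi\ell(\phi),\qquad\ell(\phi)=\sum_{k=1}^n\log\frac{g_\phi(Y_k|X_k)}{g^0(Y_k|X_k)},\qquad\phi=(\nu,\theta_1,\dots,\theta_p).$$

### 2.1 Counting the shapes of the gates

Let $B$ be the closed unit ball of $\mathbb R^d$, and let $|K|$ denote the volume of $K$.

- Put $\gamma_j=a_j-\max_ia_i-c_j$, with the constant $c_j\le0$ chosen so that $\max_\Omega\gamma_j=0$. This function is concave. The *cell* of gate $j$ is the convex body $K_j=\{x\in\Omega:\gamma_j(x)\ge-1\}$. The cells cover $\Omega$.

- A *frame* of $K_j$ is an invertible affine map $A_j$ with $A_j(B)\subset K_j\subset A_j(dB)$. Frames exist by John's theorem, and $|\det A_j|\asymp|K_j|$.

- For invertible affine maps, set $\|A\|=\max_{w\in B}|Aw|$ and
$$\Delta(A,A')=\max\big(\|A^{-1}A'\|,\|A'^{-1}A\|\big).$$
For tuples, take the maximum over the coordinates. A set is *$R$-separated* if $\Delta\ge R$ between its distinct elements.

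- For nonempty $J\subset\{1,\dots,p\}$, let $T_J(v)$ be the set of tuples $(A_j)_{j\in J}$ of frames that arise from a common $\nu$ and satisfy $|\det A_j|\ge v$. Let $N(v)$ be the largest size of a 4-separated subset of any $T_J(v)$.

**Theorem 1:** *If $\Omega$ is semialgebraic, the limit*
$$\kappa=\kappa(p,\Omega)=\lim_{v\to0}\frac{\log N(v)}{\log(1/v)}$$
*exists and is rational. Moreover:*

1. $d\lfloor(p-1)/2\rfloor\le\kappa\le d(p-1)$;
2. $\kappa=\lfloor(p-1)/2\rfloor$ *if $d=1$;*
3. $\kappa=(d-1)/(d+1)$ *if $p=2$ and $\Omega$ is a ball.*

### 2.2 Two experts on a disc

Let $X$ be uniform on the unit disc and let $Y$ be standard normal, independent of $X$. Fit two Gaussian experts with $\Theta=[-1,1]^3$. Theorems 1 and 2 give, in probability,
$$\frac{2\lambda_n}{\log n}\to\frac23\quad\text{if }\eta=0,\qquad\frac{2\lambda_n}{\log n}\to\frac13\quad\text{for every fixed }0<\eta<\tfrac12.$$

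Here is the informal reason. A steep gate can select any of about $v^{-1/3}$ disjoint caps of area $v$. The best cap contributes $\frac13\log(1/v)$ to the log-likelihood. Up to logarithms, fitting it requires shifting one expert by $t\approx(nv)^{-1/2}$. Without a floor, this works down to $v\approx1/n$.

With a floor, the shifted expert also has weight $\eta$ outside the cap. The other expert can cancel the resulting bias, but an excess variance of order $\eta t^2$ remains. This costs $n\eta^2t^4\approx\eta^2/(nv^2)$ in log-likelihood. The usable caps are therefore those with $v\gtrsim\eta/\sqrt n$.

## 3 General case

**Assumptions**

**A-1** The set $\Omega$ is semialgebraic, and $X$ has a density bounded above and below by positive constants on $\Omega$.

**A-2** The family $q_t$ is Gaussian with unit variance, Poisson, or binomial with a fixed number of trials, at least two.

**A-3** The set $\Theta$ is compact, and $g^0=g_{\theta^0}$ with $\theta^0$ in its interior.

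**A-4** The floor satisfies $0\le\eta=\eta_n\le\bar\eta$ for a constant $\bar\eta<1/p$.

**Theorem 2:** *Fix $p\ge2$ and $d\ge1$. Under (A-1)–(A-4),*
$$\lambda_n=\kappa(p,\Omega)\,\log\min\Big(n,\frac{\sqrt n}{\eta_n}\Big)+o_P(\log n).$$
*In particular, $\lambda_n/\log n$ tends in probability to $\kappa$ without a floor, to $\kappa/2$ for a fixed positive floor, and to $\kappa\min(1,\frac12+a)$ for $\eta_n=n^{-a}$, $a>0$.*

**Corollary 3:** *Assume (A-1)–(A-4).*

1. *Let $\eta>0$ be fixed, and prefer $p$ experts to one when the maximal log-likelihood increases by more than $c\log n$. The probability of doing so tends to $1$ if $c<\kappa/2$, and to $0$ if $c>\kappa/2$. Without a floor, the threshold is $\kappa$.*
2. *With or without a floor, BIC prefers one expert to $p$ experts with probability tending to one.*
3. *If the supremum is restricted to $|\nu|\le n^{o(1)}$, then $\lambda_n=o_P(\log n)$, with or without a floor.*

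The model with one expert is regular and gains $O_P(1)$, which gives the first statement. BIC corresponds to $c=(p-1)(d+1)>\kappa$, which gives the second. The third is proved in the appendix.

A floor can also be imposed by discarding every $\nu$ for which some $s_j$ falls below $\eta$ on $\Omega$. After normalizing $\nu_1=0$, this forces $|\nu|\le C\log(1/\eta)$. For fixed $\eta$, the third statement then applies, through the implied bound on the slopes.

With Gaussian experts and a fixed floor, model (1) satisfies hypotheses H-1 to H-4 of [15]:

- The log-density ratios form a VC-subgraph class with an integrable envelope, and the true parameters are interior.
- The ratios $g_\theta/g^0$ and their first three derivatives are bounded by $Ce^{C|y|}$.
- For almost every $x$, distinct $\theta_i$ give distinct values of $\theta_i\cdot z$. Hypothesis H-4, with each entry of the symmetric Hessian counted once, then follows from the linear independence of $y$, $y^2$ and distinct exponentials.

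These hypotheses therefore do not imply tightness, even together with a floor. The bracketing count in Proposition 4 of [15] does not account for the dependence of the coefficients on $x$.

## 4 Conclusion

**Summary of the results.** For the gates (1) and one true expert, a floor acts on the $\log n$ term by replacing the sample size with $\min(n,\sqrt n/\eta)$. Any fixed admissible floor halves that term. With three or more experts, no such floor makes the LRTS tight. BIC does not need the floor to reject a fixed larger model.

**What remains open.** We give the value of $\kappa$ only in the cases listed in Theorem 1. Unknown variances, Bernoulli experts and true models with several experts are not covered.

## Appendix: Proofs of Theorems 1 and 2

Unless otherwise indicated, the constants $c,C>0$ do not depend on $n$, $\eta_n$, the fitted parameter, or the number $\delta$ used below. The norm $\|\cdot\|_2$ is that of $L^2(\Omega,dx)$. "With high probability" means with probability tending to one.

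### A.1 Proof of Theorem 1

For an affine map and $r\ge1$, we have $A(rw)=\frac{r+1}2A(w)-\frac{r-1}2A(-w)$. Hence $|Aw|\le\|A\|\max(1,|w|)$, and $\log\Delta$ is a left-invariant pseudometric on the affine group.

Left Haar measure has density $|\det A|^{-d-1}$ in the coefficients of $A$. A $\Delta$-ball of radius $R>1$ thus has positive measure, at most $CR^C$. It follows that:

- **(F1)** A ball of radius $R$ contains at most $CR^C$ elements of a 2-separated set.
- **(F2)** For a convex body $K$, the maps with $A(B)\subset K$ and $|\det A|\ge c|K|$ form a set of bounded diameter. This is seen by working in a frame of $K$.

**General upper bound.** In a bounded set of matrices, $\{|\det|\le t\}$ has Lebesgue measure $O(t)$. Indeed, the absolute determinant of a Gaussian matrix is a product of independent variables $\chi_1,\dots,\chi_d$, and $E\chi_i^{-1}<\infty$ for $i\ge2$.

The set $\{\|A\|\le C,\ |\det A|\ge cv\}$ therefore has Haar measure $O(v^{-d})$. So the frames with $|\det A|\ge v$ are covered by $O(v^{-d})$ open balls of radius 2. One of the $p$ cells has volume at least $|\Omega|/p$, and (F2) applies to it. This gives $N(v)\le Cv^{-d(p-1)}$.

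**Existence of the limit.** Let $V_J(v)$ be the Haar measure of the set of tuples at $\Delta<2$ from some element of $T_J(v)$. Around a maximal 4-separated subset, the open balls of radius 2 are disjoint, and those of radius 8 cover this set. Hence $N(v)\asymp\max_JV_J(v)$.

By Tarski–Seidenberg, $V_J(v)$ is the volume of a member of a semialgebraic family, namely the region under the Haar density. By Comte, Lion and Rolin [6], such a volume, when finite, is a polynomial in globally subanalytic functions of $v$ and their logarithms. Near $0$, it is thus a polynomial in $\log v$ whose coefficients are convergent Puiseux series. So $V_J(v)\sim c_Jv^{-\kappa_J}|\log v|^{k_J}$ with $\kappa_J$ rational, and $\kappa=\max_J\kappa_J$.

**General lower bound.** Put $r=\lfloor(p-1)/2\rfloor$ and assume that $0$ is interior to $\Omega$. For $i\le r$, let
$$h_i(x)=x_1-\alpha_i-\beta_i\cdot(x_2,\dots,x_d).$$
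Let $(\alpha_i,\beta_i)$ range over a small neighborhood of $(i\epsilon_0,0)$, with $\epsilon_0$ small, so that $h_i-h_{i+1}\ge c$ on $\Omega$.

Take as logits the $r+1$ functions $(h_1+\dots+h_i)/(Cv)$, $0\le i\le r$, and the $r$ averages of consecutive ones. Repeat one logit if $p$ is even. For small $v$, the cell of the $i$-th average is the slab $\{|h_i|\le2Cv\}\cap\Omega$.

If two such slabs have frames at $\Delta<4$, then $h_i=O(v)$ on $\{h_i'=0\}\cap\Omega$, so their coefficients differ by $O(v)$. A grid of coefficients gives $N(v)\ge cv^{-dr}$.

**The interval.** Let $\Omega=[0,1]$. Each cell contains an endpoint of $\Omega$ or a breakpoint of $\max_ia_i$, because $\gamma_j$ attains its maximum at such a point.

Call a cell *small at scale $h$* if its length is at most $h$. Choose a maximal family of small cells whose distances from one another and from $\{0,1\}$ exceed $ph$. If it has $m\ge1$ members, one breakpoint from each cuts $\Omega$ into $m+1$ intervals longer than $ph$. Each interval contains a linear piece of $\max_ia_i$ longer than $h$. These pieces lie in the cells of $m+1$ distinct gates, none of them small. Thus $2m+1\le p$, that is, $m\le r$.

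Fix an integer $\Lambda\ge2$. At each scale $h=\Lambda^{-k}$, $0\le k\le\lceil\log_\Lambda(1/v)\rceil$, record which cells are small and which grid intervals of length $h$ contain their left endpoints. Given the preceding record, there are at most $C\Lambda^r$ possibilities. Indeed, each small cell is within $ph$ of a chosen cell or of $\{0,1\}$.

The records determine every frame with $|\det A|\ge v$ up to $\Delta\le C_\Lambda$. Hence $\kappa\le r+\log C/\log\Lambda$. Now let $\Lambda\to\infty$.

**The ball.** For $p=2$, the cells are caps, every cap occurs, and one cell has at least half the volume. A cap of height $h$ has volume $\asymp h^{(d+1)/2}$ and diameter $O(\sqrt h)$.

Two caps with heights in $[h,2h]$ and poles within $\sqrt h$ lie in a cap of height $Ch$, so (F2) applies. Conversely, caps of height $h$ with frames at $\Delta<4$ have poles within $C\sqrt h$. Each dyadic height $h\gtrsim v^{2/(d+1)}$ therefore contributes $\asymp h^{-(d-1)/2}$ separated frames. This gives $\kappa=(d-1)/(d+1)$, the exponent of the economic cap covering [2]. ∎

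### A.2 An envelope for combinations of gates

Let $x^*$ maximize $\gamma_j$. For $t\ge1$, concavity gives $\{x\in\Omega:\gamma_j\ge-t\}\subset x^*+t(K_j-x^*)$. Consequently, on $\Omega$,
$$|\{\gamma_j\ge-t\}|\le t^d|K_j|,\qquad\gamma_j(A_jw)\le\frac12-\frac{|w|}{2d},\qquad\frac{e^{\gamma_j}}p\le e^{-c_j}s_j\le e^{\gamma_j}.\tag{2}$$
Define $F_j=|K_j|^{-1/2}e^{\gamma_j/2}\mathbf 1_\Omega$.

**Proposition 4.** *Consider two cells, from the same or different parameters, with $\int FF'\ge\epsilon$, where $0<\epsilon\le1/2$. Then $\Delta(A,A')\le C\epsilon^{-C}$. Moreover, for $t=C\log(1/\epsilon)$ and $U=\{\gamma\ge-t,\gamma'\ge-t\}$, the set $A^{-1}U$ lies in $3dtB$ and contains a ball of radius $c\epsilon^C$.*

*Proof.* By (2), $\int F^2\le C$ and $\int_{\gamma<-t}F^2\le Ce^{-t/2}$. Hence $\int_UFF'\ge\epsilon/2$, and $|U|\ge\frac\epsilon2(|K||K'|)^{1/2}$. Since $|U|\le t^d|K'|$, we get $|U|\ge\epsilon^2|K|/(4t^d)$.

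The convex set $A^{-1}U$ lies in $3dtB$ by (2), and has volume at least $c\epsilon^2t^{-d}$. It therefore contains a ball of radius $c\epsilon^2t^{1-2d}$. The map $A'^{-1}A$ sends this ball into $3dtB$, which bounds its norm. Exchange the two cells to finish. ∎

The next proposition shows that cancellation between experts cannot concentrate a score on a region much smaller than the cells.

**Proposition 5.** *Let $f=\sum_{j\in J}s_jP_j$, where the $P_j$ are polynomials of degree at most $2p-1$. Then, uniformly in $\nu$ and the $P_j$,*
$$|f|\le C\|f\|_2\sum_{j\in J}F_j\quad\text{on }\Omega.$$

*Proof.* First consider $H(w)=\sum_jQ_j(w)e^{\beta_j\cdot w}$, with at most $p$ terms, $\deg Q_j<2p$ and $|\beta_j|\le R$. We claim that
$$|H(w)|\le C_R\|H\|_{L^2(B)}(1+|w|)^{2p^2}\max_je^{\beta_j\cdot w}.\tag{3}$$

On a line $w_0+te$ with $|e|=1$, list the numbers $\beta_j\cdot e$, each $2p$ times, as $\omega_1,\omega_2,\dots$. There $H$ is a combination of the divided differences $D_k(t)$ of $\omega\mapsto e^{\omega t}$ at $\omega_1,\dots,\omega_k$. These functions are linearly independent and continuous in the nodes, including coinciding nodes. For $t\ge0$, they satisfy $|D_k(t)|\le t^{k-1}\max_ie^{\omega_it}$. By compactness of the set of nodes, the coefficients are bounded by $C_R\sup_{0\le t\le1}|H(w_0+te)|$.

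Taking $w_0=0$ proves (3) with $\sup_B|H|$ in place of the $L^2$ norm. Taking $w_0\in B$ then gives $\sup_B|\nabla H|\le C_R\sup_B|H|$. So $\sup_B|H|\le C_R\|H\|_{L^2(B)}$, and (3) follows.

Suppose now that the proposition fails along a sequence of parameters and polynomials. Pass to a subsequence on which $J$ is fixed and every $\int F_iF_j$ converges. Join $i$ and $j$ when the limit is positive. Constants below may depend on this subsequence.

Along an edge, Proposition 4 shows that $\Delta(A_i,A_j)$ is bounded and that the affine function $(\gamma_j-\gamma_i)\circ A_i$ has bounded coefficients. Both properties propagate along paths.

Fix a connected component $\Gamma$ and $i\in\Gamma$, and let $f_\Gamma=\sum_{j\in\Gamma}s_jP_j$. Then
$$f_\Gamma(A_iw)=e^{-c_i}s_i(A_iw)H(w),$$
with $H$ as in (3) and $\beta_j$ the gradient of $(\gamma_j-\gamma_i)\circ A_i$. The factor in front of $H$ is at least $1/(ep)$ on $B$. Thus (2) and (3) give
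$$|f_\Gamma(A_iw)|\le C\|f_\Gamma\|_2|K_i|^{-1/2}(1+|w|)^{2p^2}\max_{j\in\Gamma}e^{\gamma_j(A_iw)}.$$
Since $\Delta(A_i,A_j)$ is bounded, a factor $e^{\gamma_j/2}$ absorbs the polynomial, by (2). Hence $|f_\Gamma|\le C\|f_\Gamma\|_2\sum_{j\in\Gamma}F_j$.

For distinct components, this gives $\int|f_\Gamma f_{\Gamma'}|\le o(1)\|f_\Gamma\|_2\|f_{\Gamma'}\|_2$. Eventually $\sum_\Gamma\|f_\Gamma\|_2^2\le2\|f\|_2^2$. The proposition therefore holds along the subsequence, a contradiction. ∎

### A.3 Upper bound in Theorem 2

Put $v_n=\max(1/n,\eta/\sqrt n)$. Fix $0<\delta<1/4$ and let $v=v_nn^{-\delta}$.

**Moments.** As in Doss et al. [8], we compare mixtures through their moments. Set $t_j=(\theta_j-\theta^0)\cdot z$ and, for $1\le r\le2p-1$,
$$m_r=\sum_j\pi_jt_j^r=\sum_js_jP_{jr},\qquad P_{jr}=(1-p\eta)t_j^r+\eta\sum_it_i^r.\tag{4}$$
Write $m=(m_r)_r$.

Fix $x$ and two parameters $\phi,\phi'$. Interpolate $t\mapsto q_{\theta^0\cdot z+t}(y)$ at the at most $2p$ points $t_j,t_j'$. By Newton's formula, the interpolating polynomial has coefficients bounded by $Ce^{C|y|}$. Also $|\log g|\le C(1+|y|)$. Therefore
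$$|g-g'|+|\log(g/g')|\le C|m-m'|e^{C|y|}.\tag{5}$$
The base measure integrates every function $e^{C|y|}$.

Under (A-2), $b'(t)^2$ has a quadratic unbiased estimator: $y^2-1$ in the Gaussian case, and a multiple of $y(y-1)$ otherwise. So $(b'(t)-b'(\theta^0\cdot z))^2$ has one too. Integrate this estimator, and then $y$, against $g-g^0$. If $h$ is the Hellinger distance between $g$ and $g^0$ at $x$, Cauchy–Schwarz gives $m_2\le Ch$ and $|m_1|\le C(h+m_2)$. Since $|m_r|\le Cm_2$ for $r\ge2$, we obtain $|m|\le Ch$.

Let $u=(m(X_k))_{k\le n}$, with the Euclidean norm, and let $E_X$ denote expectation given the covariates. For each fixed $t>0$,
$$E_Xe^{\ell(\phi)}=1,\qquad E_Xe^{\ell(\phi)/2}\le e^{-c|u|^2},\tag{6}$$
$$E_Xe^{t(\ell(\phi)-\ell(\phi'))}\le\exp\{C_t(|u'||u-u'|+|u-u'|^2)\}.\tag{7}$$
To check (7), put $L=\log(g/g')$ for one observation. By (5),
$$E_XL\le\int\frac{(g-g')(g^0-g')}{g'}\le C|m-m'||m'|,\qquad E_XL^2e^{t|L|}\le C_t|m-m'|^2.$$
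Then use $e^{tL}\le1+tL+t^2L^2e^{t|L|}$ and independence.

**Localization.** The functions $\sum_js_jP_j$ with $\deg P_j<2p$ form a family definable in the real exponential field. By [18] and [12], this family is VC-subgraph. By Theorem 2.6.7 of [16], any subfamily with envelope $G$ is covered by
$$C\epsilon^{-C}\ \text{balls of radius}\ \epsilon\|G\|_{L^2(Q)}\ \text{in}\ L^2(Q),\tag{8}$$
for every probability measure $Q$ and $0<\epsilon<1$.

With high probability, $\max_k|Y_k|\le\log n$. By (5) and (8), there is then a set $\mathcal N$ of at most $n^C$ parameters, depending only on the covariates, with $\lambda_n\le\max_{\mathcal N}\ell+1$.

Let $R=C\sqrt{\log n}$ with $C$ large, and let $\mathcal N_0=\{\phi\in\mathcal N:|u|\le R\}$. By (6), $\ell\le0$ on $\mathcal N\setminus\mathcal N_0$ with high probability.

For a bounded class satisfying (8), the population $L^2$ norm is, with high probability, uniformly at most twice the empirical norm plus $C\sqrt{\log n/n}$ ([10], Theorem 11.2). Hence, on $\mathcal N_0$,
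$$\|m_r\|_2^2\le C\log n/n.\tag{9}$$

The floor enters at the next step. With high probability, the empirical second moment matrix of $z$ is bounded below. On $\mathcal N_0$, this gives
$$c\,\eta n|\theta_j-\theta^0|^2\le\sum_km_2(X_k)\le\sqrt nR.$$
Together with compactness of $\Theta$, it yields
$$\sup_\Omega P_{jr}^2\le CR/(nv_n).\tag{10}$$

**Removing the small cells.** With high probability, every convex set of volume at most $v_nn^{-\delta/2}$ contains at most $C_\delta nv_n$ covariates.

To see this, suppose that such a set contains $k+d+1$ of them, and choose the $d+1$ that span the largest simplex. The others have barycentric coordinates in $[-1,1]$. They thus lie in a set of volume at most $Cv_nn^{-\delta/2}$ determined by that simplex. The probability that this occurs is at most
$$n^{d+1}(Cnv_nn^{-\delta/2}/k)^k.$$
Since $nv_n\ge1$, this tends to zero for $k=\lceil4(d+2)nv_n/\delta\rceil$.

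For $\phi\in\mathcal N_0$, choose frames, and put $J=\{j:|\det A_j|\ge v\}$ and $\tilde m_r=\sum_{j\in J}s_jP_{jr}$. If $j\notin J$, then (2) gives $s_j\le1/n$ outside a convex set of volume at most $Cv\log^dn$. It also gives $\|s_j\|_2^2\le Cv$. By (10), for large $n$,
$$\sum_k(m_r-\tilde m_r)^2(X_k)\le C_\delta R,\qquad n\|m_r-\tilde m_r\|_2^2\le1.\tag{11}$$

**Covering what remains.** For each $J$, fix a maximal 4-separated subset of $T_J(v)$. Assign $\phi$ to an element $(A_j^*)$ of this subset at $\Delta<4$ from its frames. By (2), (9), (11) and Proposition 5,
$$|\tilde m_r|\le C\sqrt{\frac{\log n}n}\sum_{j\in J}G_{A_j^*},\qquad G_A(x)=|\det A|^{-1/2}e^{-|A^{-1}x|/(16d)}.$$

There are at most $n^C$ of these functions $G_A$, and each satisfies $G_A^2\le1/v$ and $EG_A^2(X)\le C$. By Bernstein's inequality, with high probability all of them satisfy $\sum_kG_A^2(X_k)\le Cn^{1+\delta}\log n$. The envelope above then has Euclidean norm at most $Cn^{\delta/2}\log n$ on the sample.

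By (8), the vectors $(\tilde m(X_k))_k$ assigned to one tuple are covered by $n^{C\delta}$ unit balls. By (11), there is therefore a set $\mathcal N_1\subset\mathcal N_0$ with two properties:

- It has at most $N(v)n^{C\delta}$ elements.
- Every $\phi\in\mathcal N_0$ has a representative $\phi'\in\mathcal N_1$ with $|u-u'|\le C_\delta\sqrt R$.

By (6), $\max_{\mathcal N_1}\ell\le\log|\mathcal N_1|+\delta\log n$ with high probability. By (7), the conditional probability that $\ell(\phi)-\ell(\phi')>\delta\log n$ for some $\phi\in\mathcal N_0$ is at most
$$n^C\exp(C_{t,\delta}R^{3/2}-t\delta\log n).$$
Since $R^{3/2}=o(\log n)$, this tends to zero for a large fixed $t$. Thus, with high probability,
$$\lambda_n\le\log N(v_nn^{-\delta})+C\delta\log n.\tag{12}$$
Apply Theorem 1 and let $\delta\to0$. ∎

If $|\nu|\le n^{o(1)}$, then every $\gamma_j$ is $n^{o(1)}$-Lipschitz, so every cell has volume $n^{-o(1)}$. Only $n^{o(1)}$ tuples of frames are then needed in (12). This proves the third statement of Corollary 3.

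### A.4 Lower bound in Theorem 2

Since $\lambda_n\ge0$, we may assume $\kappa>0$. Fix $0<\delta<1/4$ and now let $v=v_nn^\delta$. Take $N(v)$ tuples forming a 4-separated subset of some $T_J(v)$, each with its parameter $\nu$.

Replacing every $a_j$ by $a_j-c_j$ changes neither $\max_ia_i$ on $\Omega$ nor any cell. We may therefore assume that all $c_j=0$. Then $\|s_j\|_2^2\asymp|K_j|$ by (2).

**Selecting nearly orthogonal gates.** Put $\epsilon=\log^{-2}n$. By Proposition 4, there is $\rho=(\log n)^{O(1)}$ such that $\Delta(A,A')>\rho$ implies $\int FF'<\epsilon$.

Take a maximal 2-separated subset of all the frames that occur, and call its elements *labels*. Give each frame a label at $\Delta<2$. Distinct tuples receive distinct tuples of labels. Call two distinct labels *adjacent* if $\Delta\le4\rho$. By (F1), a label has at most $Q=(\log n)^{O(1)}$ neighbors.

We thin the family three times, losing a factor $(\log n)^{O(1)}$ each time.

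1. In each tuple, choose a maximal set $I\subset J$ of coordinates whose labels are distinct and nonadjacent. These labels determine the whole tuple up to $(p(Q+1))^p$ possibilities. Keep the most frequent $I$, and one parameter for each resulting tuple $l=(l_j)_{j\in I}$. Renumber the gates so that $I=\{1,\dots,|I|\}$.

2. Mark the labels independently and uniformly in $\{1,\dots,p(Q+1)\}$. Keep $l$ if each $l_j$ has mark $j$ and none of its neighbors has a mark at most $p$. This has probability at least $(ep(Q+1))^{-p}$. Fix a marking that keeps at least this proportion. Two retained labels $l_j,l_i'$ are now either equal with $i=j$, or at $\Delta>4\rho$.

3. View the tuples as a tree of prefixes. From the last level to the first, group the prefixes by the dyadic range of their number of continuations. Keep the group that carries the most tuples. Every remaining prefix of length $j-1$ then has a number of continuations in $[M_j,2M_j)$, where $M_j$ is a power of two.

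Put $\tau_j=\sqrt{2\log M_j}$ and $\tau^2=\sum_j\tau_j^2$. Then
$$\tau^2/2=\log N(v)-O(\log\log n)\asymp\log n.\tag{13}$$

**Choosing the experts.** Let $S=Y-b'(\theta^0\cdot z)$. For each retained tuple and $j\in I$, set
$$\psi_j=\frac{s_j}{(Es_j^2S^2)^{1/2}},\qquad\alpha_j=\frac{\tau_j}{(nEs_j^2S^2)^{1/2}},$$
and put $\alpha_j=0$ for $j\notin I$. Then $0\le\psi_j\le CF_j\le Cv^{-1/2}$, and
$$0\le E\psi_j\psi_i'S^2\le C\epsilon\quad\text{unless }i=j\text{ and }l_j=l_j'.\tag{14}$$

Obtain $\theta_j$ from $\theta^0$ by shifting the intercept by
$$t_j=\frac{\alpha_j-\eta\sum_i\alpha_i}{1-p\eta}.$$
Since $\alpha_j^2\le C\log n/(nv)\le Cn^{-\delta}\log n$, these parameters lie in $\Theta$ for large $n$. By (4), the floor cancels exactly from the first moment:
$$m_1=n^{-1/2}\sum_j\tau_j\psi_j,\qquad m_2\le C\Big(\eta\max_j\alpha_j^2+\sum_js_j\alpha_j^2\Big).$$
Consequently, for large $n$,
$$\sup m_2\le n^{-\delta/2},\qquad n\|m_2\|_2^2\le C\log^2n\Big(\frac{\eta^2}{nv^2}+\frac1{nv}\Big)\le n^{-\delta/2}.\tag{15}$$

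**Expanding the likelihood.** Write $g/g^0=1+f$ and $\zeta=\log(1+f)-m_1S$. We have $m_1^2\le m_2$ and $1+f\ge ce^{-C|Y|}$. Taylor's formula therefore gives
$$|f-m_1S|+|\zeta|\le Cm_2e^{C|Y|}.$$
Since $Ef=Em_1S=0$, it follows from (14) and (15) that
$$nE\zeta=-\tfrac n2Ef^2+O\big(nE|f|^3e^{C|Y|}\big)=-\tau^2/2+o(1).$$

By Rosenthal's inequality and (15), $E|\sum_k(\zeta_k-E\zeta)|^r\le C_rn^{-\delta r/4}$ for every $r\ge2$. There are at most $n^C$ tuples. A union bound with $r$ large gives, uniformly in $l$,
$$\ell(\phi_l)=W_l-\tau^2/2+O_P(1),\qquad W_l=n^{-1/2}\sum_k\sum_j\tau_j\psi_j(X_k)S_k.\tag{16}$$

**Maximizing.** We use Proposition 2.1 of Chernozhukov, Chetverikov and Kato [5]. It concerns independent, identically distributed centered vectors in $\mathbb R^M$ whose coordinates $\xi$ satisfy
$$E\xi^2\ge c,\qquad E|\xi|^{2+i}\le B_n^i\quad(i=1,2),\qquad Ee^{|\xi|/B_n}\le2.$$
For their normalized sum and the Gaussian vector with the same covariance, the probabilities of any rectangle differ by at most $C(B_n^2\log^7(Mn)/n)^{1/6}$.

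The summands defining $(W_l/\tau)_l$ satisfy these conditions with $B_n=Cv^{-1/2}$. Since $nv\ge n^\delta$, the error tends to zero. We may thus replace $W$ by a centered Gaussian vector $\widetilde W$ with the same covariance.

Compare it with $Z_l=\sum_j\tau_j\xi_{j,l_j}$, where the $\xi_{j,l_j}$ are independent standard normals. For $l\ne l'$, (14) gives
$$E(\widetilde W_l-\widetilde W_{l'})^2\ge2\sum_{j:\,l_j\ne l_j'}\tau_j^2-C\epsilon\tau^2\ge(1-o(1))E(Z_l-Z_{l'})^2.$$
The last step uses $\epsilon\tau^2\to0$, and $M_j\ge2$ at the first coordinate where $l$ and $l'$ differ.

Choose $l_1,l_2,\dots$ greedily down the tree, as in the generalized random energy model [7]. At level $j$ there are at least $M_j$ independent normals, independent of the earlier choices. Hence $E\max_lZ_l\ge\sum_j\tau_j(\tau_j-C)$.

The Sudakov–Fernique inequality gives $E\max_l\widetilde W_l\ge\tau^2-o(\log n)$. By Gaussian concentration, this maximum differs from its mean by $O_P(\tau)$. With (13) and (16), we conclude that
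$$\lambda_n\ge\log N(v_nn^\delta)-o_P(\log n).$$
Apply Theorem 1 and let $\delta\to0$. This completes the proof of Theorem 2. ∎
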